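# SHORT PROOFS OF DUALITY THEOREMS IN GENERALIZED HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction with statement of the problems

The duality theory of homogeneous programs, begun by Eisenberg [2] and continued by Schechter [12], was extended by Nozawa [9] in two theorems on paired linear spaces. This note gives short direct proofs of both theorems, in each case under fewer hypotheses.

Let $(X,Y)$ and $(Z,W)$ be separated dual pairs of real linear spaces, with pairings written $\langle\cdot,\cdot\rangle$. Topological terms refer to the weak topologies, except where the Mackey topology $\tau(Y,X)$ is named. Fix closed convex cones $P\subset X$ and $Q\subset Z$ with vertex $0$. Their dual cones $P^\circ\subset Y$ and $Q^\circ\subset W$ consist of the functionals which are nonnegative on them.

Call an extended real valued function *closed sublinear* if its epigraph is empty or a closed convex cone. The remaining data are extended real valued functions $f$ on $X$, $g$ on $W$ and $\Psi$ on $X\times W$. We require that $f$, $-g$, every $\Psi(x,\cdot)$ and every $-\Psi(\cdot,w)$ be closed sublinear, and that $f(0)=g(0)=\Psi(0,0)=0$. The two problems are

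$$\text{(HP)}\qquad M=\inf_{x\in S}f(x),\qquad S=\{x\in P;\ g(w)\le\Psi(x,w)\text{ for all }w\in Q^\circ\},$$

$$\text{(DHP)}\qquad M^*=\sup_{w\in S^*}g(w),\qquad S^*=\{w\in Q^\circ;\ \Psi(x,w)\le f(x)\text{ for all }x\in P\},$$

where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Each theorem asserts that $M=M^*$ and that HP has an optimal solution if $S\ne\emptyset$. The first assumes an interior point condition. The second assumes that $\Psi$ is bilinear, that $P$ is locally compact, that $g$ is finite on $Q^\circ$, and that a recession condition holds.

The second theorem has the longer proof in [9]. That proof uses a duality theorem for convex processes, a closedness criterion for sums of convex sets, asymptotic cones, a separate existence lemma, and a net of polyhedral approximations to $f$. When $M<+\infty$, the theorem can also be deduced from later results on convex infinite programs; see Goberna, López and Volle [6] and Dinh, Goberna, López and Volle [1; Corollary 3.2]. The proof in [1] rests on the theory of Mackey quasicontinuous convex functions. Our proof uses one separation in $R^n$ and one application of the finite intersection property. It gives equality of the values and attainment together, and does not treat the infeasible case separately. The first theorem is obtained by one separation in $Y\times R$.

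The ingredients are classical. Lemma 2 below is a case of the theorem of the alternative of Fan, Glicksberg and Hoffman [5], a form of which Gwinner [7] applied to homogeneous programs. Combining finite dimensional separation with compactness is the method of Fan's minimax theorem [4]. For infinite systems of convex inequalities in $R^n$ with no common direction of recession, see [10; §21]. The separation in §3 is the one underlying the stability theorem of [3] which is quoted in [9]. What we contribute is the arrangement: after an extra variable $t\geq 0$ is adjoined, both theorems reduce to finding a nonzero solution of one homogeneous system. We introduce this system in §2 and solve it in §3 and §4. These last two sections are independent of each other.

## 2. Reduction of HP and DHP to a homogeneous system

We use only the following standard facts (see [3; Chapter I], [8], [10], [11]).

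(a) A closed sublinear function which is finite somewhere vanishes at $0$ and never takes the value $-\infty$.

(b) A point outside a nonempty convex set can be separated from it, not necessarily strictly, by a nonzero continuous linear functional, provided that the space is $R^n$ or that the set has an interior point.

(c) $P^{\circ\circ}=P$ and $Q^{\circ\circ}=Q$.

(d) A function as in (a) is the supremum of its continuous linear minorants.

(e) The continuous linear functionals on $(Y,\tau(Y,X))$ are given by the elements of $X$.

Facts (d) and (e) are needed only in §3.

For $x\in S$ and $w\in S^*$ we have $g(w)\le\Psi(x,w)\le f(x)$. Hence $M^*\le M$. If $M^*=+\infty$, then $M=M^*$ and every point of $S$ is optimal, so there is nothing to prove. Put

$$D=\{w\in Q^\circ;\ g(w)>-\infty,\ \Psi(0,w)=0\}.$$

This set contains $0$ and is stable under multiplication by positive numbers. For $w\in D$, fact (a) shows that $g(w)$ is finite and that $f(x)-\Psi(x,w)$ is well defined in $(-\infty,+\infty]$.

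**Lemma 1.** *Let $x\in P$, $t\ge0$ and $m\in R$ satisfy*

$$f(x)-\Psi(x,w)+tg(w)\le tm\qquad\text{for all }w\in D.\tag{2.1}$$

*Then $f(x)\le tm$, and $tg(w)\le\Psi(x,w)$ for all $w\in D$. If $t>0$, then $x/t\in S$ and $f(x/t)\le m$.*

Proof. Taking $w=0$ shows that $f(x)$ and $\Psi(x,0)$ are finite. By (a), $\Psi(x,0)=0$, so $f(x)\le tm$. Replacing $w$ by $sw$ in (2.1), dividing by $s$ and letting $s\to+\infty$, we get $tg(w)\le\Psi(x,w)$ for $w\in D$.

Let $t>0$. It remains to check $tg(w)\le\Psi(x,w)$ for $w\in Q^\circ\setminus D$. This is clear if $g(w)=-\infty$. Otherwise $\Psi(0,w)\ne0$, so $\Psi(\cdot,w)$ has no finite value by (a). Since $\Psi(x,\cdot)$ is finite at $0$, it omits $-\infty$, and therefore $\Psi(x,w)=+\infty$. ∎

## 3. Proof of the first duality theorem

For $w\in W$ we write

$$\begin{aligned}
\partial f(0)&=\{y\in Y;\ \langle x,y\rangle\le f(x)\text{ for all }x\in X\},\\
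A^*w&=\{y\in Y;\ \langle x,y\rangle\ge\Psi(x,w)\text{ for all }x\in X\},\\
E(w)&=\partial f(0)-P^\circ-A^*w.
\end{aligned}$$

This $A^*$ is the adjoint process of [9]. Indeed, by (d), the definition given there imposes $\langle x,y\rangle\ge\Psi(x,w)$ for those $x$ for which $\Psi(x,\cdot)$ is finite somewhere. The case $x=0$ forces $\Psi(0,w)$ to be finite. Hence $\Psi(\cdot,w)$ omits $+\infty$, and so equals $-\infty$ at all the remaining $x$.

The first theorem also concerns the value

$$\hat M^*=\sup\{g(w);\ w\in Q^\circ,\ 0\in E(w)\}.$$

If $0\in E(w)$, there are $u\in\partial f(0)$ and $v\in A^*w$ with $u-v\in P^\circ$. Then $\Psi(x,w)\le\langle x,v\rangle\le\langle x,u\rangle\le f(x)$ for $x\in P$. Consequently

$$\hat M^*\le M^*\le M.\tag{3.1}$$

For $w\in D$, adding the support functions of the three nonempty sets $\partial f(0)$, $-P^\circ$ and $-A^*w$ gives, by (c) and (d),

$$\sup_{y\in E(w)}\langle x,y\rangle=\begin{cases}f(x)-\Psi(x,w)&\text{if }x\in P,\\ +\infty&\text{if }x\notin P.\end{cases}\tag{3.2}$$

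**Theorem 1.** *Suppose that $E(w_0)$ is a $\tau(Y,X)$-neighborhood of $0$ for some $w_0\in Q^\circ$ with $g(w_0)>-\infty$. Then $\hat M^*=M^*=M$, and the infimum in HP is attained whenever $S\ne\emptyset$.*

Proof. Put $m=\hat M^*$. We have $m\ge g(w_0)>-\infty$, and by (3.1) we may suppose that $m<+\infty$. The set

$$C=\{(y,r)\in Y\times R;\ y\in E(w)\text{ and }r<g(w)\text{ for some }w\in Q^\circ\}$$

is convex, because $g$ is concave and every $\Psi(x,\cdot)$ is convex. It contains $E(w_0)\times(-\infty,g(w_0))$, so it has an interior point when $Y$ carries $\tau(Y,X)$. It does not contain $(0,m)$, by the definition of $\hat M^*$. By (b) and (e), there is a nonzero $(x,t)\in X\times R$ such that

$$\langle x,y\rangle+tr\le tm\qquad\text{for all }(y,r)\in C.$$

Letting $r\to-\infty$ gives $t\ge0$. If $t=0$, then $\langle x,\cdot\rangle\le0$ on the neighborhood $E(w_0)$, so that $x=0$ as well. Hence $t>0$.

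For each $w\in D$, take the supremum over $y\in E(w)$ and $r<g(w)$. By (3.2), $x\in P$ and (2.1) holds. Lemma 1 gives $x/t\in S$ and $f(x/t)\le\hat M^*$. Together with (3.1), this proves the theorem. ∎

REMARK. This is [9; Theorem 1] without its hypothesis (3.1) on the domains of $\Psi$.

## 4. Proof of the second duality theorem

Throughout this section $\Psi(x,w)=\langle Ax,w\rangle$, where $A\colon X\to Z$ is continuous and linear, and $g$ is finite on $Q^\circ$. Thus $D=Q^\circ$.

We first solve finitely many of the inequalities (2.1), with $t=1$.

**Lemma 2.** *For every real $m>M^*$ and all $w_1,\dots,w_n\in Q^\circ$, there is $x\in P$ such that*

$$f(x)-\langle Ax,w_i\rangle+g(w_i)\le m\qquad(i=1,\dots,n).$$

Proof. The set

$$\Gamma=\{a\in R^n;\ \text{some }x\in P\text{ satisfies }f(x)-\langle Ax,w_i\rangle\le a_i\text{ for all }i\}$$

is a convex cone containing $R^n_+$. Suppose that it misses the point $b$ with coordinates $b_i=m-g(w_i)$. By (b), there is $\lambda\ne0$ with $\lambda\cdot a\ge0\ge\lambda\cdot b$ for all $a\in\Gamma$. The $\lambda_i$ are nonnegative, and we normalize their sum to $1$. Put $w=\sum\lambda_iw_i\in Q^\circ$.

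The inequality $\lambda\cdot a\ge0$ gives $f(x)\ge\langle Ax,w\rangle$ for all $x\in P$ with $f(x)<+\infty$, so $w\in S^*$. The inequality $\lambda\cdot b\le0$ then gives $m\le\sum\lambda_ig(w_i)\le g(w)\le M^*$, a contradiction. ∎

**Theorem 2.** *Let $\Psi(x,w)=\langle Ax,w\rangle$ with $A$ continuous and linear, and let $g$ be finite on $Q^\circ$. Suppose that*

(4.1) *$P$ is locally compact;*

(4.2) *the only $x\in P$ with $Ax\in Q$ and $f(x)\le0$ is $x=0$.*

*Then $M=M^*>-\infty$, and the infimum in HP is attained whenever $S\ne\emptyset$.*

Proof. We may suppose that $M^*<+\infty$. By (4.1), there is a continuous seminorm $p$ on $X$ for which $\{x\in P;\ p(x)\le1\}$ is compact. Hence

$$K=\{(x,t)\in P\times[0,+\infty);\ p(x)+t=1\}$$

is compact, and $(0,0)\notin K$. For $w\in Q^\circ$ and real $m>M^*$, put

$$K(w,m)=\{(x,t)\in K;\ f(x)-\langle Ax,w\rangle+tg(w)\le tm\}.$$

These sets are closed, since $f$ is lower semicontinuous. Any finitely many of them, say $K(w_i,m_i)$, have a common point: if $x$ is given by Lemma 2 for $m=\min_i m_i$, then $(x,1)/(1+p(x))$ lies in each of them. By compactness, some $(x,t)$ lies in all the sets $K(w,m)$. Thus Lemma 1 applies to $(x,t)$ for every real $m>M^*$.

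If $t=0$, Lemma 1 gives $f(x)\le0$ and $Ax\in Q^{\circ\circ}=Q$. Then $x=0$ by (4.2), contrary to $(0,0)\notin K$. Hence $t>0$, and Lemma 1 gives $x/t\in S$ and $f(x/t)\le m$ for every $m>M^*$. Therefore

$$M\le f(x/t)\le M^*\le M.$$

Finally, $f(x/t)>-\infty$ by (a). ∎

REMARK. In [9; Theorem 2] it is further assumed that $P^\circ-\partial f(0)$ and $Q+\partial g(0)$ are closed, where $\partial g(0)$ is the set of continuous linear majorants of $g$, and that $S$ or $S^*$ is nonempty. None of these assumptions was used above. The last one is in fact a consequence, since $M^*>-\infty$ implies $S^*\ne\emptyset$.

As no closedness has to be verified, the finite dimensional corollary in [9; §4] needs no further argument, and $Z$ and $W$ may have any dimension.

**Corollary.** *Let $X$ be finite dimensional, let $\Psi(x,w)=\langle Ax,w\rangle$ with $A$ linear, and let $g$ be finite on $Q^\circ$. If (4.2) holds, then $M=M^*>-\infty$, and the infimum in HP is attained whenever $S\ne\emptyset$.*

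Proof. Here $A$ is continuous and the closed cone $P$ is locally compact. ∎

The following example explains why we work on $K$ rather than on a level set of the Lagrangian.

EXAMPLE. Let $X=Y=Z=W=P=R$, $Q=\{0\}$, $Ax=x$ and $f=g=0$. The hypotheses of Theorem 2 hold. However, for every $w$, each nonempty lower level set of the Lagrangian $x\mapsto f(x)-\Psi(x,w)+g(w)=-xw$ is unbounded. So a minimax theorem which requires such a level set to be compact does not apply directly. Neither does Theorem 1, since $E(w)=\{-w\}$.
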